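# Few-Term Theorem for Stable States, Assignment on Manifolds, and Size Limits of Smooth Energies for the Traveling Salesman

Claude

*Autonomous unpublished manuscript*

Hopfield and Tank (1985) proposed solving combinatorial problems by descending a smooth energy, and Xu (2007) proposed satisfying the assignment constraints automatically by descending on the Stiefel manifold. This article asks how good the stable solutions of any such design can be. It treats every $C^2$ energy that is affine in the costs and has a fixed state, standing for one solution, that is stable (second-order critical) whenever that solution is the unique optimum. The manifold, penalties, and auxiliary variables are arbitrary, and no complexity assumption is used. For $n\times n$ assignment with costs in $[0,1]$ and fixed $0<\varepsilon<1$, keeping the error of stable solutions at most $\varepsilon n$ takes $\Theta(n^{\lceil1/\varepsilon\rceil})$ variables. For the traveling salesman problem on $9N$ cities with distances in $[1,2]$, any fixed ratio below $19/18$ takes exponentially many variables. If the stability requirement covers all symmetric distances in $[0,1]$, then for infinitely many $n$, every energy with at most $n^k$ variables has a metric instance whose stable tour is $n^{\kappa(k)}$ times too long, with $\kappa(k)>0$. The proofs rest on a theorem that the top eigenvalue of a sparse random matrix sum is nearly attained by a few of its terms. Finally, for $C^\infty$ energies on compact manifolds whose minimum equals the optimal cost, these bad solutions attract a set of initial states of positive volume, unless gradient flow almost never approaches the optimum exponentially fast.

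## 1 Introduction

Consider the problem

$$\mathrm{opt}(c)=\min_{v\in\mathcal V}\langle c,v\rangle,\qquad c\in[0,1]^{\mathcal A},\tag{1.1}$$

where each solution in $\mathcal V\subset\{0,1\}^{\mathcal A}$ has exactly $n$ ones. For assignment, $\mathcal V$ consists of the $n\times n$ permutation matrices. For the traveling salesman problem (TSP), it consists of the tours on $n$ cities.

Hopfield and Tank (1985) enforced the constraints by penalties, with disappointing results in later experiments (Wilson & Pawley, 1988). Xu (2007, section 3), led by an analogy with independent component analysis, asked whether a manifold could replace the constraints more effectively. He set $v_{ij}=r_{ij}^2$ with $RR^T=I$, a parameterization also used by Brockett and Wong (1991). At $R=e^\Omega$, with $\Omega=(\omega_{ij})$ skew-symmetric, the assignment cost becomes

$$\sum_ic_{ii}+\sum_{i<j}(c_{ij}+c_{ji}-c_{ii}-c_{jj})\,\omega_{ij}^2+O(\|\Omega\|^3).\tag{1.2}$$

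Thus this manifold detects only exchanges of two rows. Another design might do much better, since a Hessian tests a continuum of directions at once.

To cover such designs together, define a *network of size* $m\ge1$ as a $C^2$ energy

$$E(c,x)=\psi(x)+\langle c,\varphi(x)\rangle,\tag{1.3}$$

where the state $x$ ranges over an $m$-dimensional manifold without boundary. We use three terms.

- A state is *stable* for $c$ if the gradient of $E(c,\cdot)$ vanishes there and the Hessian is positive semidefinite.
- A state *represents* $v$ if it is stable for every $c\in[0,1]^{\mathcal A}$ whose unique optimum is $v$.
- The network is *exact* if $\min_xE(c,x)=\mathrm{opt}(c)$ for all $c\in[0,1]^{\mathcal A}$.

An exact network represents every solution (see lemma 1). The Stiefel network is exact. So is the Hopfield-Tank network when its constraint and integrality penalties are large enough and each neuron is written as $\sin^2x_i$. Our lower bounds need only one represented solution.

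Three lines of earlier work are closest. First, Bruck and Goodman (1990) and Yao (1992) limited polynomial-size discrete networks for NP-hard problems, under complexity assumptions. Unconditional bounds are known for local search that exchanges a limited number of edges (Papadimitriou & Steiglitz, 1978; Chandra, Karloff, & Tovey, 1999; Zhong, 2019).

Second, Levin, Kileel, and Boumal (2024) characterized the smooth parameterizations that send stable states to stationary points, and asked about obstructions to their existence. Tang and Toh (2024) proved this property for squared variables on any polyhedral set, where the state space may be singular. Lower bounds are also known for the particular Burer-Monteiro parameterization (Waldspurger & Waters, 2020; O'Carroll, Srinivas, & Vijayaraghavan, 2022).

Third, small linear programs have been shown to behave like local relaxations (Chan, Lee, Raghavendra, & Steurer, 2016). A recent preprint gives exponential bounds for linear and semidefinite formulations of the TSP with distances 1 and 2 within a factor 1.0088 ("Exponential Lower Bounds," 2026). Bounds of that type cannot give theorems 2 and 4 below. Assignment has a linear program with $n^2$ variables, and the subtour linear program approximates the metric TSP within $3/2$ (Wolsey, 1980).

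Section 2 turns stability into an eigenvalue condition and proves the few-term theorem. Section 3 applies it to assignment and to two forms of the TSP, and then passes from stable states to the limits of gradient flow.

## 2 Few-Term Theorem for Stable States

**2.1 An Introduction to Stable States.** Fix a solution $v$, and let $\mathcal C$ be the closed convex set of costs in the cube for which $v$ is optimal. Let $c^*$ equal $1/2$ on the support of $v$ and $3/4$ elsewhere. Then $\mathcal C$ contains the ball of radius $1/8$ around $c^*$ in the maximum norm. The interior of $\mathcal C$ consists of the costs in the open cube whose unique optimum is $v$.

**Lemma 1.**

*a. In an exact network, let $x$ minimize $E(c^0,\cdot)$, where $c^0$ is interior to $\mathcal C$. Then $E(c,x)=\langle c,v\rangle$ for all $c$, and $x$ represents $v$.*

*b. If $x$ represents $v$, then $x$ is critical for every $c$, and its Hessian $H(c)$ is positive semidefinite on $\mathcal C$. For $c^0$ interior to $\mathcal C$, the kernel of $H(c^0)$ is the common kernel of all the $H(c)$.*

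**Proof.** An affine function that is nonnegative near $c^0$ and zero at $c^0$ vanishes identically. Applied to $E(c,x)-\langle c,v\rangle$, this shows that $x$ is a global minimizer whenever $v$ is optimal, which proves statement a.

For statement b, the gradient is affine in $c$ and vanishes on an open set, and semidefiniteness extends to $\mathcal C$ by continuity. If $H(c^0)y=0$, the same observation gives $y^TH(c)y=0$ for all $c$. Semidefiniteness then gives $H(c)y=0$ near $c^0$, and hence for all $c$. ∎

Call $c$ a *trapping cost* of a representing state if $c$ lies in the open cube, $H(c)\succeq0$, and the kernel of $H(c)$ is the common kernel. Trapping costs form an open set, and the state is stable for each of them. It is a strict local minimum when the common kernel is zero, as in equation 1.2.

We write $\Lambda(X)$ for the largest eigenvalue of a symmetric matrix, $\|X\|$ for its operator norm, and $\|X\|_F$ for its Frobenius norm.

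**Lemma 2.** *Let $x$ represent $v$ in a network of size $m$. Fix $\bar c\in\mathcal C$ and $0<\tau<1$, and put $B=8/\tau$. There are symmetric $m\times m$ matrices $Q_e$ such that $Q(\theta)=\sum_{e\in\mathcal A}\theta_eQ_e$ has the following properties.*

*a. $\|Q(\theta)\|\le B\|\theta\|_\infty$ and $\sum_eQ_e^2\preceq B^2I$.*

*b. If $\bar c-\theta\in\mathcal C$, then $\Lambda(Q(\theta))\le1$.*

*c. If $\bar c-\theta$ lies in the cube and $\Lambda(Q(\theta))<1+\tau$, then*

$$c=\frac{1-\tau}{1+\tau}(\bar c-\theta)+\frac{\tau(1-\tau)}{1+\tau}\,\bar c+\tau c^*\tag{2.1}$$

*is a trapping cost of $x$, and $\|c-(\bar c-\theta)\|_\infty\le2\tau$.*

**Proof.** Put $c^0=(1-\tau)\bar c+\tau c^*$. On a complement of the common kernel, choose a basis in which $H(c^0)=I$, and define $Q$ by

$$H\big(c^0-(1-\tau)\theta\big)=I-Q(\theta).$$

Pad $Q$ with zeros to size $m$. The ball of radius $\tau/8$ around $c^0$ lies in $\mathcal C$, which gives the norm bound. Averaging $Q(\theta)^2$ over all sign vectors $\theta$ completes statement a. Statement b follows from the convexity of $\mathcal C$.

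For statement c, $H(c)=I-Q(\theta)/(1+\tau)$ is positive definite on the complement. Equation 2.1 is a convex combination with weight at least $1-2\tau$ on its first term and positive weight on the interior point $c^*$. ∎

For $S\subset\mathcal A$, we abbreviate $Q(1_S)$ to $Q(S)$. The next lemma shows that a sparse random change of costs has a small second moment, even under sampling without replacement.

**Lemma 3.** *Let a random label $\omega$ determine a vector $\theta(\omega)\in[0,1]^{\mathcal A}$ with at most $\ell$ nonzero entries, each entry being nonzero with probability at most $q$. Suppose that, under a symmetric relation of conflict, every fixed label conflicts with $\omega$ with the same probability $h\le1/2$. Let $\omega_1,\ldots,\omega_s$ each have the law of $\omega$, and let each pair have the law of two independent copies conditioned not to conflict. Then*

$$\mathbb E\Big(\sum_{t=1}^sQ(\theta(\omega_t))\Big)^2\preceq B^2\big(s\ell q+2s^2q^2+2s^2h\ell q\big)I.$$

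*In particular, if $\ell=O(1)$, $q=O(n^{-2})$, $h=O(n^{-1})$, and $s\le n$, the bound is $O(B^2s/n^2)I$.*

**Proof.** Fix a unit vector $y$ and put $Y=Q(\theta(\omega))y$. Lemma 2a and the Cauchy-Schwarz inequality give $|\mathbb EY|\le Bq$ and $\mathbb E|Y|^2\le B^2\ell q$. For an independent copy $Y'$, we have

$$\mathbb E\big[\langle Y,Y'\rangle1_{\text{no conflict}}\big]\le|\mathbb EY|^2+h\,\mathbb E|Y|^2.$$

Divide by $1-h$ and expand the square. ∎

**2.2 Few-Term Theorem.** Let $X_1,\ldots,X_T$ be bounded random symmetric $m\times m$ matrices, and write $X_S=\sum_{t\in S}X_t$. For $K\ge1$, $\lambda\ge0$, and $\eta>0$, we aim to bound the probability of the event

$$\mathcal F:\quad\Lambda(X_1+\cdots+X_T)>\lambda+\eta,\quad\text{although }\Lambda(X_S)\le\lambda\text{ whenever }|S|<K.\tag{2.2}$$

The proof has two steps. We first expand an eigenvector into products with no repeated index, in the spirit of the perturbation series of Feenberg (1948) and Anderson (1958). We then sharpen the result by applying it at successive scales.

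**Lemma 4.** *Suppose that for every sequence of distinct indices $t_1,\ldots,t_K$, there are constants $\sigma_1,\ldots,\sigma_K$ with product at most $\sigma^K$ such that*

$$\mathbb E\big[X_{t_j}^2\mid X_{t_1},\ldots,X_{t_{j-1}}\big]\preceq\sigma_j^2I,\qquad j=1,\ldots,K.$$

*Then $\Pr(\mathcal F)\le m\,(T\sigma/\eta)^{2K}$.*

**Proof.** On $\mathcal F$, let $z>\lambda+\eta$ be the top eigenvalue of the full sum, with unit eigenvector $y$. For $|S|<K$, the inverse $G_S=(zI-X_S)^{-1}$ exists, and

$$y=\sum_{t\notin S}G_SX_ty.$$

Substitute this identity into itself, using successively $S_0=\emptyset$ and $S_j=\{t_1,\ldots,t_j\}$. We obtain

$$y=\sum_{t_1,\ldots,t_K\text{ distinct}}G_{S_0}X_{t_1}G_{S_1}X_{t_2}\cdots G_{S_{K-1}}X_{t_K}\,y.\tag{2.3}$$

To remove the dependence on the random number $z$, put $W_S(s)=\exp(-s(\lambda I-X_S)_+)$, where $+$ denotes the positive part. This matrix is always a contraction and depends only on $X_S$. On $\mathcal F$, we have $G_S=\int_0^\infty e^{-s(z-\lambda)}W_S(s)\,ds$. Equation 2.3 therefore implies that $\Xi\ge1$ on $\mathcal F$, where

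$$\Xi=\sum_{t_1,\ldots,t_K\text{ distinct}}\int_{[0,\infty)^K}e^{-\eta\sum_js_j}\big\|W_{S_0}(s_1)X_{t_1}\cdots W_{S_{K-1}}(s_K)X_{t_K}\big\|_F\,ds.$$

If a matrix $Y$ depends only on $X_{t_1},\ldots,X_{t_{j-1}}$, then

$$\mathbb E\|YX_{t_j}\|_F^2=\mathbb E\,\mathrm{tr}(YX_{t_j}^2Y^T)\le\sigma_j^2\,\mathbb E\|Y\|_F^2.$$

Removing factors from the right shows that each Frobenius norm in $\Xi$ has second moment at most $m\sigma^{2K}$. Minkowski's inequality gives $\mathbb E\Xi^2\le m(T\sigma/\eta)^{2K}$, and Markov's inequality finishes the proof. ∎

**Corollary 1.** *Let $Q$ satisfy lemma 2a. At most $m(jB/\eta)^{2j}$ sets $S\subset\mathcal A$ of size $j$ have $\Lambda(Q(S))>\lambda+\eta$ while $\Lambda(Q(S'))\le\lambda$ for all proper subsets $S'$.*

**Proof.** Draw $e_1,\ldots,e_j$ independently and uniformly from $\mathcal A$. Apply lemma 4 with $X_t=Q_{e_t}$, $T=K=j$, and $\sigma^2=B^2/|\mathcal A|$. Each set in question is drawn with probability at least $|\mathcal A|^{-j}$. ∎

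**Theorem 1 (few-term theorem).** *Let $K\ge2$ and $T\ge4K$. Suppose that*

$$\mathbb E\big[X_U^2\mid(X_t)_{t\in V}\big]\preceq\frac{|U|}{T}\,p\,I$$

*whenever $U$ and $V$ are disjoint and $|V|\le T/2$. Then*

$$\Pr(\mathcal F)\le m\,(C_K\,p/\eta^2)^K,$$

*where $C_K$ depends only on $K$.*

**Proof.** Split the indices into $4K$ nearly equal blocks, and halve the blocks repeatedly, allowing empty blocks. Level $j$ has $T_j=4K2^j$ blocks. Stop at the first level $J$ with $T_J\ge T$, where each block has at most one index.

Blocks at level $j$ have size at most $2T/T_j$, so fewer than $K$ of them contain at most $T/2$ indices. Their sums thus satisfy lemma 4 with $\sigma^2=2p/T_j$.

Put $\eta_j=\eta(1-2^{-1/(4K)})2^{-j/(4K)}$, so that $\sum_j\eta_j\le\eta$. Let $\mathcal E_j$ be the event that every union $U$ of fewer than $K$ blocks at level $j$ satisfies

$$\Lambda(X_U)\le\lambda+\eta_{j+1}+\cdots+\eta_J.$$

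Then $\mathcal F\subset\mathcal E_J$. At level $j-1$, there are at most $T_j^{K-1}$ such unions, and each consists of at most $2K$ blocks of level $j$. Lemma 4 gives

$$\Pr(\mathcal E_j\setminus\mathcal E_{j-1})\le\frac m{T_j}\Big(\frac{8K^2p}{\eta_j^2}\Big)^K.$$

These bounds decrease in proportion to $2^{-j/2}$. Applying lemma 4 to the $4K$ blocks at level zero also gives $\Pr(\mathcal F\cap\mathcal E_0)\le m(8Kp/\eta_0^2)^K$. Summing the bounds proves the theorem. ∎

Usual matrix concentration inequalities (Tropp, 2012) control a sum through its variance and the norms of its terms. Theorem 1 instead compares the sum with its partial sums of fewer than $K$ terms, and the additive error is small when $mp^K$ is small. With lemma 2, it says that a small network overlooks a sparse random improvement if no few pieces of that improvement are useful by themselves.

## 3 Assignment, Traveling Salesman, and Gradient Flow

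**3.1 Size Needed for Assignment.** We view an off-diagonal entry $(i,j)$ as an arc from $i$ to $j$.

**Theorem 2.** *Fix $0<\varepsilon<1$, and put $K=\lceil1/\varepsilon\rceil$.*

*a. There is $\kappa>0$ such that for all large $n$, every state that represents a permutation $v$ in a network of size $m\le\kappa n^K$ has a trapping cost $c$ with $\langle c,v\rangle>\mathrm{opt}(c)+\varepsilon n$.*

*b. For $n\ge3$, there is an exact network of size $O(n^K)$ on a compact manifold, with $\psi=0$ and with $\varphi$ doubly stochastic, in which every stable state satisfies $E(c,x)\le\mathrm{opt}(c)+\varepsilon n$, for every $c$ in the cube.*

**Proof.**

a. Relabel the columns so that $v=I$. Put $\alpha=1/(K-1)>\varepsilon$, and let $\bar c$ equal $\alpha$ on the diagonal and 1 elsewhere.

If $S$ is a union of vertex-disjoint directed paths, each with at most $K-2$ arcs, then $\bar c-1_S\in\mathcal C$. Indeed, any directed cycle splits into pieces consisting of at most $K-2$ arcs of $S$ followed by one arc of cost 1. Each piece replaces at most $K-1$ diagonal entries, of total cost at most 1.

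Choose $\tau>0$ with $\alpha(1-\tau)-4\tau>\varepsilon$, put $\eta=\tau/3$, and take $Q$ from lemma 2. Implied constants below depend only on $\varepsilon$.

Put $J=K^2-1$ and $\lambda_j=1+j\eta/J$. Call a set $S$ of size $j$, with $1\le j\le J$, *heavy* if $\Lambda(Q(S))>\lambda_j$ while $\Lambda(Q(S'))\le\lambda_{j-1}$ for all proper subsets $S'$. By corollary 1, there are $O(m)$ heavy sets.

Let $\Gamma$ be a uniformly random relabeling of $T=\lfloor n/(K+1)\rfloor$ disjoint directed cycles of length $K+1$. A given set of $j\le K$ arcs lies in $\Gamma$ with probability $O(n^{-j})$. To see this, note that it must consist of disjoint paths, say $u$ of them on $j+u$ vertices. There are at most $n^u$ ways to place these paths in the cycles, and each placement has probability $O(n^{-j-u})$.

Consequently, $\Gamma$ contains a heavy set of size at least $K$ with probability $O(\kappa)$. By the observation on paths and lemma 2b, any smaller heavy set in $\Gamma$ is a single path with $K-1$ arcs, and so lies in one cycle. Delete each cycle that contains a heavy path of this length, and call the remainder $\Gamma'$. The expected number of deleted cycles is $O(mn^{1-K})=O(\kappa n)$.

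For small $\kappa$ and large $n$, with probability at least $3/4$, the set $\Gamma'$ covers at least $(1-\tau)n$ vertices and contains no heavy set. Induction on $|S|$ then gives

$$\Lambda(Q(S))\le\lambda_{|S|}\le1+\eta\qquad\text{for all }S\subset\Gamma'\text{ with }|S|\le J.\tag{3.1}$$

Let $X_t$ be $Q$ of the $t$th cycle if that cycle is kept, and zero otherwise. It depends only on that cycle. After conditioning on at most $T/2$ cycles, at least $n/2$ vertices remain. Lemma 3, with cycles as labels and a shared vertex as conflict, verifies the hypothesis of theorem 1 with $p=O(1/n)$.

Fewer than $K$ cycles have at most $J$ arcs. Hence equation 3.1 and theorem 1 give $\Lambda(Q(\Gamma'))\le1+2\eta<1+\tau$, apart from a further event of probability $O(mn^{-K})=O(\kappa)$.

Fix an outcome with all these properties. Under $\bar c-1_{\Gamma'}$, the identity costs $\alpha n$, while the permutation formed by the kept cycles costs at most $\alpha\tau n$. Under the trapping cost in lemma 2c, their difference is at least $(\alpha(1-\tau)-4\tau)n>\varepsilon n$.

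b. The *neighbors* of a permutation are the $D=O(n^K)$ permutations that differ from it by one cycle of length at most $K$. A permutation with no cheaper neighbor has error at most $n/K$, by the standard argument for short augmentations.

In detail, take it to be $I$, and let $\pi$ be optimal. Cycles of $\pi$ of length at most $K$ bring no gain. On a cycle of length $\ell>K$, close each of the $\ell$ windows of $K$ consecutive vertices by an arc of cost at most 1. Summing the neighbor inequalities gives

$$K\sum_ic_{ii}\le(K-1)\sum_ic_{i\pi(i)}+\ell,$$

with sums over the cycle. Its gain is therefore at most $\ell/K$.

Let $\Sigma$ be a level surface of $-\sum_{ij}\ln b_{ij}$ inside the polytope of doubly stochastic matrices. Choose it to enclose the copy of that polytope shrunk by the factor $1-1/K$ about its center. It is compact and smooth, with positive curvature. Every stable point of $\langle c,\cdot\rangle$ on $\Sigma$ is thus a minimizer on $\Sigma$, with value at most $\mathrm{opt}(c)+n/K$.

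For each permutation $v$, with neighbors $w_1,\ldots,w_D$, take a copy of $S^D\times\Sigma$, where $S^D$ is the unit sphere. On it define

$$\varphi(y,b)=(1-s)^2v+2(1-s)\sum_{j=1}^Dy_j^2w_j+s^2b,\qquad s=1-y_0^2.$$

This is a convex combination of doubly stochastic matrices. The disjoint union of these copies, with $\psi=0$, is an exact network of size $D+(n-1)^2-1$.

At a stable state with $s=0$, the output is $v$, and the second derivatives in the $y_j$ show that no neighbor is cheaper. At a stable state with $s>0$, the point $b$ is stable on $\Sigma$. If $s=1$, the output is $b$. If $0<s<1$, vary $s$ with the direction of $(y_1,\ldots,y_D)$ fixed. The energy is quadratic in $s$, so stability places it at its minimum, which is at most its value $\langle c,b\rangle$ at $s=1$. In every case the error is at most $n/K\le\varepsilon n$. ∎

By equation 1.2 and the neighbor argument, stable permutations of the Stiefel network have error at most $n/2$. Theorem 2 shows that any improvement of the constant $1/2$ takes order $n^3$ variables, any improvement of $1/3$ takes order $n^4$, and so on. Penalties and auxiliary variables do not lower these exponents.

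**3.2 Tours with Distances between 1 and 2.** Here the distances are $1+c$, so every instance is metric. We use gadgets with two modes of traversal, an idea of Papadimitriou and Steiglitz (1978).

Fix $0<\delta<1/4$, and put $\alpha=1/2-2\delta$. First form a directed instance. For each $i\in\mathbb Z_N$, gadget $i$ has three nodes $i_1,i_2,i_3$, and the costs are as follows.

- The *forward arcs* $i_1\to i_2\to i_3$ and the *backward arcs* $i_3\to i_2\to i_1$ cost 0.
- The *link* $i_3\to(i+1)_1$ costs $\alpha$.
- Every other arc costs 1. Among these, call $i_1\to j_3$ the *shortcut* $(i,j)$.

To obtain a symmetric instance $\bar c$ on $n=9N$ cities, split each node $u$ into $u^-,u^0,u^+$, as in Karp (1972). The *inner edges* $u^-u^0$ and $u^0u^+$ cost 0. The edge $u^+w^-$ stands for the arc $u\to w$ and has its cost. All other edges cost 1. Let $v$ be the tour through the forward arcs and links, of cost $\alpha N$.

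For a proper subset $U\subset\mathbb Z_N$, let $r(U)$ count its maximal runs of consecutive elements. Choose $\gamma>0$ with $4e\gamma^\delta\le1/5$. Call a permutation $\pi$ of $\mathbb Z_N$ *sparse* if

$$|\{i\in U:\pi(i)\in U\}|\le r(U)+\delta|U|\qquad\text{whenever }|U|\le\gamma N.$$

**Lemma 5.**

*a. A uniformly random $\pi$ is sparse with probability at least $3/4$.*

*b. If $\pi$ is sparse and $S$ consists of at most $\gamma N/2$ shortcuts $(i,\pi(i))$, then $v$ is optimal for $\bar c-1_S$, in both the directed and the symmetric instance.*

**Proof.**

a. At most $\binom Nr2^s$ sets have $s$ elements and $r$ runs. Each violates sparsity with probability at most $2^s(s/N)^{r+\delta s}$. Since $\sum_r\binom Nr(s/N)^r\le e^s$, the total is at most $\sum_{s\ge1}(4e\gamma^\delta)^s\le1/4$.

b. Suppose that a directed tour omits $y$ links, uses $z$ shortcuts of $S$, and uses $2-d_i$ forward or backward arcs in gadget $i$. These four arcs all meet $i_2$, so $d_i\ge0$. Put $d=\sum_id_i$. Counting arcs shows that the tour has $d+y-z$ arcs of cost 1. It therefore suffices to prove

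$$z\le d+(1-\alpha)y.\tag{3.2}$$

Let $U$ consist of the gadgets that use a backward arc and meet a used shortcut of $S$. Then $|U|\le\gamma N$. A gadget with no backward arc meets at most $d_i$ used shortcuts, because each end of a shortcut excludes a different forward arc. Sparsity gives

$$z\le\sum_{i\notin U}d_i+r(U)+\delta|U|.$$

Each backward arc excludes an adjacent link, so $|U|\le2y$. Let $U_0=\{i\in U:d_i=0\}$. A tour contains no cycle of length two, so gadgets in $U_0$ use both backward arcs and omit both adjacent links. Hence $r(U_0)\le y/2$, and

$$r(U)\le r(U_0)+|U\setminus U_0|\le y/2+\sum_{i\in U}d_i.$$

These estimates give equation 3.2.

Now take a symmetric tour, give each edge weight 1 minus its cost, and discard the edges of weight zero. If none is discarded, the tour uses all inner edges and comes from a directed tour. Otherwise, disjoint paths remain.

Insert each missing inner edge $u^0u^\pm$ in turn. If this creates a cycle or degree three at $u^\pm$, delete another edge at $u^\pm$, choosing it on the cycle if there is one. No inner edge is deleted, and the weight does not decrease. We end with a family of directed paths, which can be joined into a directed tour costing no more than the original tour. ∎

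**Theorem 3.** *For every $\rho<19/18$, there is $\kappa>0$ with the following property for all large $n$ divisible by 9. Every state that represents a symmetric tour $v$ in a network of size $m\le e^{\kappa n}$ has a trapping cost $c$ such that, under the distances $1+c$, the tour $v$ is more than $\rho$ times as long as the optimum. For the directed TSP, the same holds with $\rho<7/6$ and $n$ divisible by 3.*

**Proof.** Label the cities so that $v$ is the tour above, and apply lemma 2. Let $\Gamma$ consist of the shortcuts $(i,\pi(i))$ for a uniformly random $\pi$. List them in random order, and cut the list into $T=\lceil N/s\rceil$ blocks of size at most $s$, where $s$ is a constant to be chosen. Let $X_t$ be $Q$ of block $t$, and put $K=\lfloor\gamma N/(2s)\rfloor$.

Conditioning on fewer than $K$ blocks leaves at least $N/2$ tails and heads. Apply lemma 3, with shortcuts as labels and a shared tail or head as conflict. It verifies lemma 4 with $\sigma^2=O(B^2s/N^2)$, so that $T\sigma=O(B/\sqrt s)$. Take $\lambda=1$ and $\eta=\tau/2$, and choose $s$ so that $T\sigma/\eta\le1/2$. Then $\Pr(\mathcal F)\le m4^{-K}\le1/4$ for small $\kappa$ and large $n$.

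The expected number of cycles of $\pi$ is at most $1+\ln N$. Thus, in some outcome, $\pi$ is sparse, $\pi$ has at most $\tau N$ cycles, and $\mathcal F$ does not occur. Lemmas 5b and 2b then give $\Lambda(Q(\Gamma))\le1+\tau/2$.

Under $\bar c-1_\Gamma$, traversing all gadgets backward and following the shortcuts gives a cycle cover of cost zero. Its cycles can be joined into a tour at cost at most $\tau N$. For the trapping cost in lemma 2c, the ratio of lengths is therefore at least

$$\frac{n+\alpha N-2\tau n}{n+\tau N+2\tau n}.$$

As $\delta$ and $\tau$ decrease to zero, this tends to $19/18$ when $n=9N$, and to $7/6$ when $n=3N$. ∎

**3.3 Tours in General Metrics.** Chandra et al. (1999) obtained bad local optima from Euler tours in graphs of large girth. We combine their idea with a random covering graph.

Fix an integer $k\ge1$, and put

$$K=(k+1)^2,\qquad D=2K+1,\qquad g=7KD.$$

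For every integer $\Delta\ge4$, there is a connected $2\Delta$-regular graph of girth at least $g$ with at most $4(2\Delta)^g$ vertices (Erdős & Sachs, 1963). Let $(w_i)_{i\in\mathbb Z_L}$ be an Euler tour of it.

Form a graph $G$ whose vertices are the *positions* $i\in\mathbb Z_L$ and the original vertices, called *hubs*. It has *tour edges* $\{i,i+1\}$ of length 1 and *spokes* $\{i,w_i\}$ of length 0. Contracting the spokes recovers the original graph, so every cycle of $G$ contains at least $g$ tour edges.

Build a $b$-fold cover $\widetilde G$ as follows. Above the cycle $\mathbb Z_L$, put the fixed cycle $\mathbb Z_n$ with $n=Lb$. Its vertices are the cities, and it is the tour $v$. Above each spoke, put an independent uniformly random perfect matching between the two fibers. For two cities, let $d$ be their distance in $\widetilde G$ and $\bar d$ their distance along $v$, both truncated at $D$.

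By the girth bound, two cities with $d<D$ are joined by a unique path of length below $D$, and it projects to a path in $G$. If it contains no spoke, then $d=\bar d$. Otherwise $\bar d=D$, and removing its initial and final runs of tour edges leaves a lift of a *core*. A core is a path in $G$ of length below $D$ that joins two positions and begins and ends with a spoke. There are at most $L^2$ cores.

Grouping the pairs of cities by their cores gives

$$d=\bar d-\sum_P\theta_P,\qquad0\le\theta_P\le D,$$

with disjoint supports. Let $\mu_P$ be the matching that the lifts of $P$ induce between the fibers over its ends. It determines $\theta_P$: each matched pair $(x,y)$ contributes $D-|s|-|t|-\mathrm{length}(P)$ to the pair $\{x+s,y+t\}$ whenever this amount is positive.

**Lemma 6.**

*a. In every sequence of $K$ distinct cores, at least $k+1$ of the matchings $\mu_P$ are uniform conditionally on all earlier ones.*

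*b. For every cover and every set $S$ of fewer than $K$ cores, $v$ is optimal for the distances $\bar d-\sum_{P\in S}\theta_P$.*

**Proof.**

a. The union of the cores has fewer than $g$ tour edges, so it is a forest. Delete its spokes, and call the resulting components *classes*. Number the $b$ lifts of each class in a fixed way. The spokes form a forest on the classes and carry independent uniform permutations. Their joint law is therefore obtained by giving each class $A$ an independent uniform permutation $\pi_A$ and putting $\pi_{A'}^{-1}\pi_A$ on a spoke from $A$ to $A'$.

A core with ends in $A$ and $A'$ then has $\mu_P=\pi_{A'}^{-1}\pi_A$. Since it begins and ends with spokes, it is the unique path joining these two distinct subtrees. Thus the cores are the edges of a simple graph on the classes. A core that closes no cycle with earlier cores has a conditionally uniform matching. There are at least $k+1$ such cores, because a simple graph whose spanning forest has $j$ edges has at most $j(j+1)/2\le j^2$ edges.

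b. Another tour differs from $v$ by edge-disjoint closed trails that alternate between removed edges, of length 1, and added edges. It suffices to show that $\sum(\text{length}-1)\ge0$ over the added edges of each trail. An added edge either has length $D$, runs along $v$ with length at least 2, or belongs to a core in $S$. Define its *excess* as $\max(\text{length}-1,0)$.

Consider a stretch of consecutive removed-added pairs with total excess below $2K$. It has no added edge of length $D$ and fewer than $2K$ added edges that run along $v$. Replace each added edge by its path in $\widetilde G$.

The resulting walk projects onto fewer than $7KD=g$ tour edges. Indeed, each core in $S$, with the tour edges within distance $D$ of its ends along $\mathbb Z_L$, accounts for at most $5D$ of them. Each remaining pair accounts for at most $D$. The projection is therefore a tree, and the walk stays in one lift of that tree. An added edge of length zero is a lift of a core in $S$, and each core has at most one lift there. Hence the stretch has fewer than $K$ added edges of length zero.

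If the whole trail has excess below $2K$, its walk is closed and lies in a tree, so it traverses each edge an even number of times. Each removed edge then lies on the path of an added edge, which proves the required inequality.

Otherwise, cut the trail whenever the excess since the last cut reaches $2K$. Apply the preceding bound to each completed stretch without its last pair, whose added edge has positive length. Each completed stretch contributes at least $2K-K$ to the required sum. The final incomplete stretch contributes at least $-K$, so the total is nonnegative. ∎

**Theorem 4.** *For every $k\ge1$, there are $\kappa>0$ and infinitely many $n$ with the following property. Every state that represents a symmetric tour $v$ in a network of size $m\le n^k$ has a trapping cost $c$ that satisfies all triangle inequalities strictly and has*

$$\langle c,v\rangle\ge n^\kappa\,\mathrm{opt}(c).$$

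*Here representation refers to all symmetric costs in $[0,1]$, metric or not.*

**Proof.** Apply lemma 2 with $\bar c=\bar d/D$ and $\tau=1/\Delta$, and put $X_P=Q(\theta_P/D)$. By lemma 6b, every sum of fewer than $K$ of these matrices has top eigenvalue at most 1.

We always have $X_P^2\preceq B^2I$. When $\mu_P$ is conditionally uniform, lemma 3, with matched pairs as labels, improves the conditional second moment to $O(B^2/b)I$. Here and below, constants depend only on $k$. Lemmas 6a and 4, with $\lambda=1$ and $\eta=\tau/2$, give

$$\Pr(\mathcal F)\le O(1)\,m\,(L^2B/\eta)^{2K}\,b^{-k-1}\le\Delta^a/b$$

for some integer $a$. The last step uses $m\le(Lb)^k$ and the fact that $L$, $B$, and $1/\eta$ are bounded by fixed powers of $\Delta$.

Take $b=\Delta^{a+1}$. Then some cover has $\Lambda(\sum_PX_P)<1+\tau$. The trapping cost in equation 2.1 is a convex combination of $d/D$, $\bar d/D$, and $c^*$. All three satisfy the triangle inequalities, and $c^*$ does so strictly.

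Under $d/D$, the tour $v$ costs $n/D$. Each hub of $\widetilde G$ joins $\Delta$ cities at distance zero, so visiting these groups one after another costs at most $n/\Delta$. Consequently,

$$\frac{\langle c,v\rangle}{\mathrm{opt}(c)}\ge\frac{(1-2\tau)n/D}{n/\Delta+2\tau n}\ge\frac\Delta{6D}.$$

Since $n=Lb$ is at most a fixed power of $\Delta$, the theorem follows as $\Delta$ grows. ∎

**3.4 Trapped Flow versus Slow Flow.** A stable state with a singular Hessian need not be a local minimum, so a designer might try to escape these bounds through degeneracy. For exact networks, this is possible only by giving up exponential convergence.

**Theorem 5.** *Consider an exact $C^\infty$ network on a compact Riemannian manifold. Let $c^0$ lie in the open cube and have a unique optimum $v$, and let $Z$ be the set of minimizers of $E(c^0,\cdot)$. Suppose that gradient flow makes $E(c^0,x(t))-\mathrm{opt}(c^0)$ decay exponentially from a set of initial states of positive volume.*

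*Then some $z\in Z$ has the following property. For every trapping cost $c$ of $z$, the gradient flow of $E(c,\cdot)$ converges to points of $Z$, with limiting energy $\langle c,v\rangle$, from a set of positive volume.*

**Proof.** We first recall the classical Lyapunov-Perron construction, with a parameter. Center a chart at a stable state, let $F$ be the negative gradient field, and put $A=DF(0)$. This matrix is diagonalizable with nonpositive eigenvalues. Let $P_0$ and $P_1$ be the complementary projections onto its kernel and range, and choose $\gamma>0$ below the modulus of every nonzero eigenvalue. With $G(y,\xi)=F(y+\xi)-F(y)-A\xi$ and $u$ in the range of $A$, consider

$$\xi(t)=e^{tA}u+\int_0^te^{(t-s)A}P_1G(y,\xi(s))\,ds-\int_t^\infty P_0G(y,\xi(s))\,ds.\tag{3.3}$$

In the norm $\sup_{t\ge0}e^{\gamma t}|\xi(t)|$, the right side is $C^1$ in $(y,u,\xi)$, and its derivative in $\xi$ vanishes at the origin. The implicit function theorem gives a unique small solution. Since $G(y,0)=0$, the $C^1$ map $\Psi(y,u)=y+\xi(0)$ has derivative $(y,u)\mapsto y+u$ at the origin. When $F(y)=0$, the solutions of equation 3.3 are exactly the trajectories $y+\xi(t)$ with $\xi$ of finite norm and $P_1\xi(0)=u$.

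Now consider the flow for $c^0$. Its path length during $[t,t+1]$ is at most the square root of its energy gap at time $t$. The assumed trajectories therefore converge exponentially to points of $Z$.

By countable subadditivity, we may fix $r$ and $\gamma$ such that a nonnull set of initial states converges at rate $o(e^{-\gamma t})$ to points of $Z'$. Here $Z'$ consists of the points of $Z$ where the Hessian has rank $r$ and all its nonzero eigenvalues exceed $\gamma$.

Near each point of $Z'$, the equation $P_1F=0$ defines a manifold $Y$ of dimension $m-r$ that contains the nearby points of $Z$. Countably many such neighborhoods cover $Z'$. Each selected trajectory lies, at some integer time, in one of the sets

$$\{\Psi(y,u):y\in Z'\cap Y,\ u\text{ small}\}.$$

If every $Z'\cap Y$ were null in $Y$, these sets would have volume zero. So would their preimages under the flow, which is a contradiction.

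Hence some $Y$ contains a point $z\in Z'$ all of whose neighborhoods in $Y$ meet $Z'$ in positive measure. When $Y$ has dimension zero, we use counting measure. The tangent space $T_zY$ contains the kernel of the Hessian at $z$ and has the same dimension. By lemma 1, it is the common kernel at $z$.

Let $c$ be a trapping cost of $z$. Its Hessian also has kernel $T_zY$, and every point of $Z$ is an equilibrium for $c$, again by lemma 1. Construct $\Psi$ at $z$ for this cost. Restricted to $y\in Y$, it is a local diffeomorphism. The points $\Psi(y,u)$ with $y\in Z\cap Y$ therefore fill positive volume, and each flows to its $y$. ∎

**Corollary 2.** *Suppose that an exact $C^\infty$ network on a compact Riemannian manifold meets the conditions on $n$ and $m$ in theorem 2a, 3, or 4. Then at least one of the following holds.*

*a. For a nonempty open set of costs, gradient flow ends with the error stated in that theorem from a set of initial states of positive volume.*

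*b. For every cost in the open cube with a unique optimum, almost no trajectory approaches the optimal energy exponentially fast.*

**Proof.** If statement b fails, take $z$ from theorem 5. It represents $v$ by lemma 1a, so the relevant theorem supplies a bad trapping cost of $z$. Trapping is an open condition, and the proofs give the error bounds with strict inequality. ∎

## 4 Conclusion

We have bounded what can be gained by replacing combinatorial constraints with a manifold or a smooth penalty, provided that the energy is affine in the costs and some solution is represented by a fixed state. For assignment with fixed error $\varepsilon n$, the necessary size has the same order as the number of exchanges of at most $\lceil1/\varepsilon\rceil$ rows. For the TSP, polynomial size permits a polynomial approximation ratio on metric instances, and subexponential size leaves a constant gap even for distances between 1 and 2.

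The fixed state is essential. The surface $\Sigma$ in the proof of theorem 2 approximates assignment with fewer than $n^2$ variables, but its equilibria move with the costs and are never permutations. The Lagrange-barrier method of Xu (2007, section 3.2) also has moving equilibria and lies outside our bounds. The two approaches proposed in that paper thus differ in power already for linear costs.

Several problems remain. The ratio $19/18$ and the exponent in theorem 4 have not been optimized. Our instances are chosen against a given network, and the attracting sets in theorem 5 may have small volume. It would be useful to know whether similar limits hold for random planar instances or for most initial states.
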